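# A Short Proof of the Convergence of Proximal Alternating Linearized Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Bolte, Sabach and Teboulle: for a Kurdyka-Łojasiewicz objective, every bounded sequence of the proximal alternating linearized minimization (PALM) algorithm has finite length and converges to a critical point. The algorithm enters through one inequality between function values, which replaces the customary sufficient decrease, subgradient and continuity conditions. It shows that a PALM step is, up to a constant factor, a shortest move to the sublevel set that it reaches. Each step is therefore eventually bounded by one term of a telescoping series. No subgradient is computed along the iterates, and no uniformization or recursion between consecutive steps is needed.

**Key words:** Alternating minimization, finite length, Kurdyka-Łojasiewicz property, nonconvex-nonsmooth minimization, proximal forward-backward, sublevel sets.

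**Mathematics Subject Classification (2020):** 90C26, 90C30, 49J52, 65K05.

## 1 Introduction

Many models in data analysis couple two groups of variables through a smooth term and impose a separate penalty or constraint on each group. They lead to the problem

$$(M)\qquad \text{minimize}_{x,y}\ \Psi(x,y):=f(x)+g(y)+H(x,y),$$

with $H$ smooth and $f,g$ lower semicontinuous, none of them necessarily convex. The PALM algorithm of Bolte, Sabach and Teboulle [8] takes a proximal gradient step in $x$ and then one in $y$. Their main theorem states that if $\Psi$ has the Kurdyka-Łojasiewicz (KL) property [13, 15], then every bounded sequence of iterates $z^k=(x^k,y^k)$ has finite length and converges to a critical point. Our purpose is to prove this theorem, under the same hypotheses, by a simpler argument.

The established method goes back to Attouch and Bolte [2] and to Attouch *et al.* [3, 4]. Write $s_k=\|z^{k+1}-z^k\|$, and let $r_k$ be the gap between $\Psi(z^k)$ and its limit. One verifies three facts about the algorithm: the objective drops by a multiple of $s_k^2$, some subgradient at $z^{k+1}$ has norm $O(s_k)$, and $\Psi$ is continuous along a convergent subsequence. The KL inequality at $z^k$, with desingularizing function $\varphi$, then leads to the recursion

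$$2s_k\le s_{k-1}+C\big(\varphi(r_k)-\varphi(r_{k+1})\big).\tag{1.1}$$

To keep the KL inequality available, one either makes it uniform over the set of cluster points [8] or carries (1.1) through an induction near one cluster point [4]. For refinements of this method, see [11, 18].

The most condensed account known to us is that of Lewis and Tian [14, Theorems 5.4 and 6.5]. It uses slopes in place of subgradients, but retains three conditions, the uniformization and (1.1). In recent work on randomized block methods, Yang [19] avoids (1.1) by applying the KL inequality at an auxiliary proximal gradient point. That argument uses a subgradient bound, uniformization and a modified desingularizing function.

The work closest to ours takes another route. Bolte, Daniilidis, Ley and Mazet [7, Corollary 4 and Section 3.4] interpret the KL inequality as Lipschitz continuity of sublevel sets and apply this to the *exact* proximal point algorithm. There the new iterate is a point of its own sublevel set nearest to the previous iterate, so the step lengths telescope. PALM lacks this projection property, because it linearizes $H$ and moves one block at a time.

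Our observation is that a full sweep of PALM loses only a constant factor in the projection property. There are $a,b>0$ such that

$$\Psi(z^{k+1})+a\|z^{k+1}-z^k\|^2\le\Psi(z)+b\|z-z^k\|^2\quad\text{whenever }\|z-z^k\|\le1.\tag{1.2}$$

This simplifies the analysis in three ways.

First, (1.2) is the only fact to be verified about the algorithm, and it follows by comparing values in the two subproblems. The optimality conditions of these subproblems, the calculus rules for $\partial\Psi$ and the closedness of its graph are never used.

Second, a single passage to the limit in (1.2) shows both that a cluster point is critical and that the values converge to its value. Nothing has to be proved about the set of cluster points.

Third, the recursion (1.1) is replaced by

$$s_k\le C\big(\varphi(r_k)-\varphi(r_{k+1})\big),\tag{1.3}$$

which can be summed as it stands. Keeping the iterates in one KL neighborhood then takes only the triangle inequality. The price is one geometric lemma, which we prove in a few lines by minimizing over a ball.

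Several ingredients are borrowed. The sublevel set viewpoint and the form of (1.3) come from [7]. For one block, inequalities like (1.2) are familiar from work on Taylor-like models [10] and on the forward-backward envelope [17]. The geometric lemma is an elementary version of the error bound principle of Ioffe [12] and of Azé and Corvellec [5]; see also [9, Lemma 2.5]. Trapping a trajectory near a cluster point is a device of Łojasiewicz, used for algorithms in [1, 4]. What we have not found in the literature is the use of (1.2) for a Gauss-Seidel sweep to bring PALM within reach of the argument of [7]. None of these results is assumed in the proof.

**Outline of the paper.** Section 2 fixes the setting. Section 3 states the algorithm and proves the theorem; the entire proof is in Sections 3.3–3.5, and Section 3.6 treats any number of blocks. Section 4 gives a brief illustration on matrix factorization. The Appendix shows that concavity of $\varphi$ can be dropped.

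## 2 The Setting and Some Preliminaries

### 2.1 Standing Assumptions

We work on $\mathbb R^d=\mathbb R^n\times\mathbb R^m$ with the Euclidean norm. The closed ball with center $u$ and radius $R$ is denoted by $B(u,R)$.

**Assumption A.** The functions $f:\mathbb R^n\to(-\infty,+\infty]$ and $g:\mathbb R^m\to(-\infty,+\infty]$ are proper and lower semicontinuous, and $H:\mathbb R^d\to\mathbb R$ is of class $C^1$.

In particular, $\Psi$ is proper and lower semicontinuous. We use the descent lemma in its two-sided form: if $\nabla h$ is $L$-Lipschitz, then integration along a segment gives

$$\big|h(v)-h(u)-\langle\nabla h(u),v-u\rangle\big|\le\frac L2\|v-u\|^2.\tag{2.1}$$

### 2.2 Subgradients and Critical Points

Let $\Psi(w)$ be finite. The Fréchet subdifferential $\widehat\partial\Psi(w)$ consists of the vectors $\xi$ such that $\Psi(z)\ge\Psi(w)+\langle\xi,z-w\rangle+o(\|z-w\|)$ as $z\to w$. The limiting subdifferential $\partial\Psi(w)$ consists of the limits of vectors $\xi^j\in\widehat\partial\Psi(w^j)$ with $w^j\to w$ and $\Psi(w^j)\to\Psi(w)$; see [16]. The point $w$ is *critical* if $0\in\partial\Psi(w)$.

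We need only the following form of Fermat's rule, for $\mu>0$ and $\Psi(w)$ finite:

$$w\text{ is a local minimizer of }\Psi+\mu\|\cdot-u\|^2\quad\Longrightarrow\quad2\mu(u-w)\in\widehat\partial\Psi(w)\subset\partial\Psi(w).\tag{2.2}$$

Indeed, the hypothesis says that $\Psi(z)\ge\Psi(w)+2\mu\langle u-w,z-w\rangle-\mu\|z-w\|^2$ for $z$ near $w$.

### 2.3 The KL Property

For $\eta\in(0,+\infty]$, let $\Phi_\eta$ be the set of continuous concave functions $\varphi:[0,\eta)\to\mathbb R_+$ that vanish at $0$ and are $C^1$ with $\varphi'>0$ on $(0,\eta)$.

**Definition 2.1** (KL function). The function $\Psi$ has the *KL property* at a point $\bar z$ with $\partial\Psi(\bar z)\ne\emptyset$ if there are $\eta\in(0,+\infty]$, $\varphi\in\Phi_\eta$ and a neighborhood $U$ of $\bar z$ such that

$$\varphi'\big(\Psi(z)-\Psi(\bar z)\big)\operatorname{dist}\big(0,\partial\Psi(z)\big)\ge1\quad\text{for all }z\in U\text{ with }0<\Psi(z)-\Psi(\bar z)<\eta.$$

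Here $\operatorname{dist}(0,\emptyset)=+\infty$. We call $\Psi$ a *KL function* if this holds at every such $\bar z$.

## 3 The Algorithm and Its Convergence Analysis

### 3.1 The PALM Iteration

> **PALM.** Fix $\gamma_1,\gamma_2>1$ and any $z^0=(x^0,y^0)\in\mathbb R^d$. For $k=0,1,\dots$, with $c_k=\gamma_1L_1(y^k)$ and $d_k=\gamma_2L_2(x^{k+1})$, choose
>
> $$x^{k+1}\in\operatorname{argmin}_x\Big\{f(x)+\langle\nabla_xH(x^k,y^k),x-x^k\rangle+\frac{c_k}2\|x-x^k\|^2\Big\},\tag{3.1}$$
>
> $$y^{k+1}\in\operatorname{argmin}_y\Big\{g(y)+\langle\nabla_yH(x^{k+1},y^k),y-y^k\rangle+\frac{d_k}2\|y-y^k\|^2\Big\}.\tag{3.2}$$

The moduli $L_1,L_2$ are specified by the remaining hypotheses of [8].

**Assumption B.**

(i) The functions $\Psi$, $f$ and $g$ are bounded below.

(ii) For every $y$, the map $\nabla_xH(\cdot,y)$ is $L_1(y)$-Lipschitz. For every $x$, the map $\nabla_yH(x,\cdot)$ is $L_2(x)$-Lipschitz.

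(iii) There are positive constants $\lambda_i^\pm$ with $L_1(y^k)\in[\lambda_1^-,\lambda_1^+]$ and $L_2(x^k)\in[\lambda_2^-,\lambda_2^+]$ for all $k$.

(iv) The gradient $\nabla H$ is Lipschitz on every bounded set.

The objectives in (3.1) and (3.2) are proper, lower semicontinuous and coercive. Hence the iterates exist, and $\Psi(z^k)$ is finite for $k\ge1$. Throughout, $s_k:=\|z^{k+1}-z^k\|$.

### 3.2 An Informal Plan of the Proof

(i) **A step certifies a ball.** By (1.2), $\Psi$ stays above $\Psi(z^{k+1})$ on a ball around $z^k$ with radius proportional to $s_k$.

(ii) **A cluster point is critical.** This follows from the same inequality, and it makes the KL property available at that point.

(iii) **The KL property bounds the radius.** The desingularized objective has slope at least one, so across the ball it falls by an amount proportional to the radius. By (i), it can fall by no more than it does from $z^k$ to $z^{k+1}$. This is (1.3).

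### 3.3 The Basic Inequality

**Lemma 3.1** (Comparison inequality). *Under Assumptions A and B, let $\{z^k\}$ be a bounded PALM sequence. There are $a,b>0$ such that, for all $k$,*

$$\Psi(z^{k+1})+as_k^2\le\Psi(z)+b\|z-z^k\|^2\qquad\forall z\in B(z^k,1).\tag{3.3}$$

*Proof.* Let $M$ be a Lipschitz constant of $\nabla H$ on a product of two balls that contains every $B(z^k,1)$. Put

$$\alpha=\tfrac12\min_i(\gamma_i-1)\lambda_i^-,\qquad\beta=\tfrac12\max_i(\gamma_i+1)\lambda_i^+.$$

Fix $z=(x,y)\in B(z^k,1)$ and let $t=\|z-z^k\|$. The objective in (3.1) is no larger at $x^{k+1}$ than at $x$. Estimate the linear term on each side of this inequality by (2.1), and treat (3.2) in the same way. This gives

$$\begin{aligned}
f(x^{k+1})+H(x^{k+1},y^k)+\alpha\|x^{k+1}-x^k\|^2&\le f(x)+H(x,y^k)+\beta\|x-x^k\|^2,\\
g(y^{k+1})+H(x^{k+1},y^{k+1})+\alpha\|y^{k+1}-y^k\|^2&\le g(y)+H(x^{k+1},y)+\beta\|y-y^k\|^2.
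\end{aligned}\tag{3.4}$$

The sum of these inequalities is

$$\Psi(z^{k+1})+\alpha s_k^2\le\Psi(z)+\beta t^2+E,\tag{3.5}$$

where $E=D(y)-D(y^k)$ and $D(v):=H(x^{k+1},v)-H(x,v)$. On the segment $[y^k,y]$ we have $\|\nabla D\|\le M\|x^{k+1}-x\|\le M(s_k+t)$. Therefore

$$E\le M(s_k+t)\,t\le\frac\alpha2s_k^2+\Big(M+\frac{M^2}{2\alpha}\Big)t^2.$$

Thus (3.3) holds with $a=\alpha/2$ and $b=\beta+M+M^2/(2\alpha)$. □

### 3.4 Criticality of a Cluster Point

**Lemma 3.2** (Passing to the limit). *In the setting of Lemma 3.1, let $z^*$ be a cluster point of $\{z^k\}$. Then $\Psi(z^k)\downarrow\Psi(z^*)\in\mathbb R$, $s_k\to0$, and $z^*$ is critical.*

*Proof.* With $z=z^k$, inequality (3.3) reads $\Psi(z^{k+1})+as_k^2\le\Psi(z^k)$. So the values decrease to a limit $\ell<+\infty$, and $\ell\ge\Psi(z^*)>-\infty$ by lower semicontinuity. Hence $s_k\to0$.

Fix $z$ with $\|z-z^*\|<1$, and let $k\to\infty$ in (3.3) along indices for which $z^k\to z^*$. We obtain

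$$\Psi(z^*)\le\ell\le\Psi(z)+b\|z-z^*\|^2.\tag{3.6}$$

The choice $z=z^*$ gives $\ell=\Psi(z^*)$, and (2.2) with $w=u=z^*$ gives $0\in\partial\Psi(z^*)$. □

### 3.5 Finite Length and Convergence

The next lemma does not involve the algorithm.

**Lemma 3.3** (Radius of a ball above a level). *Let $\Psi$ be proper and lower semicontinuous, and let $\varphi\in\Phi_\eta$, $R>0$ and $\rho\ge0$. Suppose that $\Psi(u)<\eta$, that $\Psi>\rho$ on $B(u,R)$, and that*

$$\varphi'(\Psi(z))\operatorname{dist}(0,\partial\Psi(z))\ge1\quad\text{for all }z\in B(u,R)\text{ with }\Psi(z)<\eta.\tag{3.7}$$

*Then $R\le2\big(\varphi(\Psi(u))-\varphi(\rho)\big)$.*

*Proof.* Put $q(z)=\|z-u\|^2/(2R)$. Let $w$ minimize the lower semicontinuous function $\varphi\circ\Psi+q$ on the compact set $S=\{z\in B(u,R):\Psi(z)\le\Psi(u)\}$, which contains $u$. Set $\lambda=\varphi'(\Psi(w))>0$. For $z\in S$, concavity and minimality give

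$$\lambda\big(\Psi(z)-\Psi(w)\big)\ge\varphi(\Psi(z))-\varphi(\Psi(w))\ge q(w)-q(z).$$

So $w$ minimizes $\lambda\Psi+q$ on $S$. It does so on all of $B(u,R)$, since points outside $S$ give a larger value than $u$ does.

If $\|w-u\|<R$, then (2.2) yields $(u-w)/(\lambda R)\in\partial\Psi(w)$. This vector has norm less than $1/\lambda$, contrary to (3.7). Hence $\|w-u\|=R$, and comparing $w$ with $u$ gives

$$\varphi(\rho)+\frac R2\le\varphi(\Psi(w))+q(w)\le\varphi(\Psi(u)).\qquad\square$$

We can now prove the main theorem of [8].

**Theorem 3.1** (Bolte, Sabach and Teboulle). *Let Assumptions A and B hold, let $\Psi$ be a KL function, and let $\{z^k\}$ be a bounded PALM sequence. Then:*

(i) $\sum_{k}\|z^{k+1}-z^k\|<\infty$;

(ii) *$\{z^k\}$ converges to a critical point of $\Psi$.*

*Proof.* Let $z^*$ be a cluster point. It is critical by Lemma 3.2. After adding a constant to $f$ we may assume $\Psi(z^*)=0$, so that $r_k:=\Psi(z^k)\downarrow0$. Take $\eta,\varphi,U$ from the KL property at $z^*$, and $\varepsilon\in(0,1]$ with $B(z^*,2\varepsilon)\subset U$. Set

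$$\kappa=\sqrt{a/(2b)},\qquad C=2/\kappa,\qquad V_k=\|z^k-z^*\|+C\varphi(r_k),$$

the last being defined once $r_k<\eta$. Since $s_k\to0$ and $\liminf V_k=0$, there is an index $l$ such that $V_l\le\varepsilon$, and such that $r_k<\eta$ and $\kappa s_k\le\varepsilon$ for all $k\ge l$.

Suppose that $k\ge l$ and $V_k\le\varepsilon$. We claim that

$$s_k\le C\big(\varphi(r_k)-\varphi(r_{k+1})\big).\tag{3.8}$$

This is clear if $s_k=0$. Otherwise, the ball $B(z^k,\kappa s_k)$ lies in $U$, and on it (3.3) gives

$$\Psi\ge r_{k+1}+(a-b\kappa^2)s_k^2>r_{k+1}.$$

Lemma 3.3 with $u=z^k$, $R=\kappa s_k$ and $\rho=r_{k+1}$ now gives (3.8).

By (3.8) and the triangle inequality, $V_{k+1}\le V_k\le\varepsilon$. So, by induction, (3.8) holds for every $k\ge l$. Summing,

$$\sum_{j\ge k}s_j\le C\varphi(r_k)\qquad\forall k\ge l.\tag{3.9}$$

This proves (i). A sequence of finite length converges, and its limit must be the cluster point $z^*$. This proves (ii). □

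**Remark 3.1.** The proof gives slightly more than the statement.

(i) The KL property is used at a single cluster point, and only for Fréchet subgradients. By (3.6), the limit satisfies $0\in\widehat\partial\Psi(z^*)$.

(ii) By (3.9), $\|z^k-z^*\|\le C\varphi(\Psi(z^k)-\Psi(z^*))$ for all large $k$. The additional term $s_{k-1}$ that comes from summing (1.1) is absent.

**Remark 3.2.** Lemma 3.1 uses the fact that (3.1) and (3.2) are solved globally, as PALM prescribes. The framework of [4] also allows inexact steps, and we make no claim to replace it in that generality.

### 3.6 The Case of $p$ Blocks

Let $\Psi(z)=\sum_{i=1}^pf_i(x_i)+H(z)$ with $z=(x_1,\dots,x_p)$. Suppose that the blocks are updated cyclically, under the $p$-block versions of Assumptions A and B. Only Lemma 3.1 depends on the block structure, so only its proof has to be adapted.

Define $\alpha,\beta,M$ as before, now with $p$ blocks. Fix $z\in B(z^k,1)$, let $t=\|z-z^k\|$, and for $0\le i\le p$ put

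$$u_i=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_p^k),\qquad v_i=(x_1,\dots,x_i,x_{i+1}^k,\dots,x_p^k).$$

With $e_i=v_i-v_{i-1}$, the analogue of (3.4) for block $i$ is

$$f_i(x_i^{k+1})+H(u_i)+\alpha\|x_i^{k+1}-x_i^k\|^2\le f_i(x_i)+H(u_{i-1}+e_i)+\beta\|e_i\|^2.$$

Subtract $H(u_{i-1})$ from both sides and sum over $i$. Since $H(z)-H(z^k)=\sum_i\big(H(v_{i-1}+e_i)-H(v_{i-1})\big)$, we obtain (3.5) with

$$E=\sum_{i=1}^p\int_0^1\big\langle\nabla H(u_{i-1}+\tau e_i)-\nabla H(v_{i-1}+\tau e_i),e_i\big\rangle\,d\tau.$$

Now $u_0=v_0$, $\|u_i-v_i\|\le\|z^{k+1}-z\|\le s_k+t$ and $\|e_i\|\le t$. Hence $E\le(p-1)M(s_k+t)t$. Lemma 3.1 follows with $(p-1)M$ in place of $M$, and Theorem 3.1 follows with it. The case $p=1$, in which $E=0$, is the proximal forward-backward scheme.

## 4 An Illustration on Sparse Matrix Factorization

We show what (3.6) says in the application treated in [8]. Given a matrix $A$, let $H(X,Y)=\frac12\|A-XY\|_F^2$. Let $f$ and $g$ be the indicator functions of

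$$\{X\ge0:\|X\|_0\le N_1\}\quad\text{and}\quad\{Y\ge0:\|Y\|_0\le N_2\},$$

where $\|\cdot\|_0$ counts nonzero entries and $N_1,N_2$ are positive integers. Fix $\nu>0$, and run PALM with $L_1(Y)=\max\{\nu,\|YY^T\|_F\}$ and $L_2(X)=\max\{\nu,\|X^TX\|_F\}$.

**Corollary 4.1.** *If the iterates are bounded, they have finite length and converge to a critical point $(X^*,Y^*)$. If moreover $\|X^*\|_0<N_1$, then $X^*$ minimizes $\|A-XY^*\|_F$ over all $X\ge0$. The symmetric statement holds for $Y^*$.*

*Proof.* Assumptions A and B hold because the constraint sets are closed, $H$ is a nonnegative polynomial with the stated partial moduli, and the iterates are bounded. Every proper, lower semicontinuous, semi-algebraic function is a KL function [6], and $\Psi$ is such a function. Theorem 3.1 gives the first assertion, which is due to [8].

If $\|X^*\|_0<N_1$, then any one entry of $X^*$ can be increased, and any positive entry slightly decreased, without losing feasibility. By (3.6), $\nabla_XH(X^*,Y^*)$ is therefore nonnegative and vanishes on the support of $X^*$. These conditions are sufficient for $X^*$ to minimize the convex function $H(\cdot,Y^*)$ over $X\ge0$. □

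## 5 Appendix: Desingularizing Functions without Concavity

Theorem 3.1 remains true if concavity is removed from the definition of $\Phi_\eta$. Concavity was used only in Lemma 3.3, to show that $(u-w)/(\lambda R)\in\partial\Psi(w)$ when $\|w-u\|<R$. Here is a derivation without it, in the notation of that proof.

Let $\theta=\varphi(\Psi(w))+q(w)$, so that $\theta\le\varphi(\Psi(u))$. Since $0<\Psi(w)<\eta$ and $\varphi'>0$ on $(0,\eta)$, the function $G=\varphi^{-1}\circ(\theta-q)$ is defined and $C^1$ near $w$, with $G(w)=\Psi(w)$.

We have $\Psi\ge G$ near $w$. At points of $S$ this is the minimality of $w$. At the other points of the ball it follows from $G\le\Psi(u)<\Psi$. By the definition of a Fréchet subgradient,

$$\frac{u-w}{\lambda R}=\nabla G(w)\in\widehat\partial\Psi(w),$$

as required.
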